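# Optimal accuracy of *k*-anonymous and differentially private federated counts under bounded patient overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A hospital network that counts distinct patients must remove duplicates without revealing who matches the query. HyperLogLog (HLL) sketches remove duplicates, but many of their buckets are not *k*-anonymous. We ask what accuracy is possible when privacy is a hard requirement and the messages need not form a mergeable sketch.

**Results:** Suppose that each patient is recorded at no more than $d$ hospitals. We determine the optimal worst-case error, up to factors depending only on $d$, in three models without cryptography or shared secrets.

In the first, hospitals disclose their background populations, $N$ patients in all, and report counts over query-independent groups of at least $k$ patients. For rosters of at least $10k^2$ patients, prevalence at most $r$ and large $N$, the optimal error is $\sqrt N\,(kr+(kr)^{d/2})$. It is attained whatever the number of hospitals.

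In the other two, the count is at most $n$, and the optimal error is $\min\{n,\sqrt{n\lambda^{d-1}}\}$ once $n$ and $\lambda$ exceed a constant depending on $d$. Here $\lambda=nk/a$ if the groups are fixed hash cells that hold, on average, at least $k$ of a hospital's $a$ patients. For pure $\varepsilon$-differential privacy with $\varepsilon\le1$ among $t$ hospitals, $\lambda=t/\varepsilon^2$. One round attains this last bound, and no number of rounds improves on it.

## 1 Introduction

Federated clinical networks let a researcher ask how many patients meet some criteria while the records stay at the hospitals. Adding up the local answers counts some patients more than once (Weber, 2013), so Yu and Weber (2020) proposed that hospitals send HLL sketches (Flajolet *et al.*, 2007). Tao *et al.* (2021) computed the expected number of HLL buckets that fail to be *k*-anonymous (Sweeney, 2002) against an attacker who knows the hash function and the hospital's background population. At a prevalence of 10%, about 70% of the buckets fail 10-anonymity. They worked with *k*-anonymity in part because accurate sketches that merge without loss cannot be differentially private (Desfontaines *et al.*, 2019).

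That analysis measures the privacy cost of one sketch. The question behind it is how accurate a private federated count can be at all. Lossless merging is more than a hospital network needs, because the central party can read all the messages together and a patient usually visits few hospitals. In this article, we assume that each patient is recorded at no more than $d$ hospitals, allow an arbitrary decoder, and prove matching upper and lower bounds in three privacy models (Table 1).

**Table 1.** Optimal worst-case root mean squared error, up to factors depending on $d$

| Model | Error | Range |
|---|---|---|
| Groups of at least $k$ patients from disclosed rosters | $\sqrt N\,\big(kr+(kr)^{d/2}\big)$ | Rosters of size at least $10k^2$; $N$ large given $k,r,d$ |
| Fixed hash cells; at most a fraction $q$ of hash space in cells with fewer than $k$ expected patients | $\min\{n,\sqrt{n/q},\sqrt{n\lambda^{d-1}}\}$, $\ \lambda=nk/a$ | $a\ge2k$; $n,\lambda,1/q\ge C_d$ |
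| Pure $\varepsilon$-differential privacy, any number of rounds | $\min\{n,\sqrt{n\lambda^{d-1}}\}$, $\ \lambda=t/\varepsilon^2$ | $\varepsilon\le1$; $n,\lambda\ge C_d$; at least $n^3$ possible identifiers |

The first row shows that non-anonymous buckets can be eliminated, provided the central party may use the background populations that the attacker is already assumed to know. The other two rows give the price of doing without them. With $t$ hospitals of size $a$ and prevalence $r$, we have $n=tra$ and $\lambda=tkr$. For $kr\ge1$, anonymous hash cells therefore cost the same order of accuracy as differential privacy at $\varepsilon=1/\sqrt{kr}$. When $\lambda$ is a power of $n$, we also find the exact limit of the error divided by $n$, except at isolated exponents (Theorem 4.3).

Earlier lower bounds for differentially private counting concern two extremes. For two parties, the error is of order at least $\sqrt n$ (McGregor *et al.*, 2010; Haitner *et al.*, 2022). For $n$ parties who each hold one element and speak simultaneously, it is of order $n$ (Chen *et al.*, 2021). Noisy sketches can be merged (Pagh and Stausholm, 2021; Hehir *et al.*, 2023), but the signal in the merged sketch decays exponentially in $t$. Our bound is polynomial in $t$ and identifies its exponent. Secret hash functions (Dickens *et al.*, 2022) and secure computation (Ghazi *et al.*, 2022) give better accuracy under other trust assumptions.

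The main technical result is Theorem 2.3, which limits what an interactive private protocol learns about a patient shared by several hospitals. Its closest relative is the two-party bound on correlation estimation of Hadar *et al.* (2019). Our proof combines a second-order potential function with the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). Its last step is a form of the extremality of randomized response (Kairouz *et al.*, 2015). The hard inputs use moment matching over a Poisson background, as in Wu and Yang (2019) and Chen *et al.* (2021). Sources for the estimators are given in Section 3.

## 2 Materials and methods

### 2.1 Setting and summary

There are $t$ hospitals. Hospital $j$ has a background population, or *roster*, $A_j$, and a set $B_j\subseteq A_j$ of patients who match the query. Write
$$w(x)=|\{j:x\in B_j\}|,\qquad D=\Big|\bigcup_jB_j\Big|.$$
A central party relays and reads every message and outputs an estimate $\widehat D$. Hash functions are public, and hospitals share no secrets. The *error* of a protocol is the supremum of $(\mathbb E(\widehat D-D)^2)^{1/2}$ over admissible inputs.

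We fix $d\ge2$ throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$. We write TV for total variation distance.

### 2.2 Three privacy models

#### 2.2.1 High-level overview

An HLL bucket is *k*-anonymous when at least $k$ background patients could have produced its value. The first two models extend this idea. Each hospital divides its patients into groups and uses only its *table*, which lists the number of matches in each group. Patients in the same group are then interchangeable. The models differ in whether the groups come from the rosters or are fixed cells of hash space, as in HLL. The third model is multi-party differential privacy.

#### 2.2.2 Formal description

**Roster protocols.** Let $k\ge2$ and $0<r\le1$. An admissible input has any number of rosters, each of size at least $10k^2$. There are at most $N$ patients, each on at most $d$ rosters, and $|B_j|\le r|A_j|$ for all $j$.

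A protocol partitions every roster into groups of at least $k$ patients. The partitions may be random and may depend on all the rosters, but not on the $B_j$. The output is any randomized function of the rosters, partitions and tables. Let $R_{\rm ros}$ be the infimum of the error over these protocols.

In the next two models, $t\ge d$, and an input is admissible if $D\le n$ and $w(x)\le d$ for all $x$.

**Hash-cell protocols.** A random oracle maps identifiers to independent uniform points of $[0,1]$. Each hospital has a finite partition of $[0,1]$ into measurable cells of positive length, fixed in advance. The output is any randomized function of the tables. HLL is an example, with one cell for each bucket and register value.

For a roster size $a\ge2k$, call a cell *small* if its length is below $k/a$, so that it holds fewer than $k$ background patients on average. Let $R_{\rm hash}$ be the infimum of the error when the small cells of each hospital have total length at most $q$. The case $q=0$ forbids small cells. We set $\lambda=nk/a$.

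**Private protocols.** Identifiers lie in a finite set $U$ with $|U|\ge n^3$, and $0<\varepsilon\le1$. A protocol has any finite number of steps. At each step, the public coins and the transcript so far select a hospital. It broadcasts a message from a countable alphabet, computed from its set, its private coins and the public information.

For all inputs, admissible or not, and all values of the public coins, adding or removing one identifier in one $B_j$ must change the probability of each transcript by a factor of at most $e^\varepsilon$. Let $R_{\rm dp}$ be the infimum of the error. We set $\lambda=t/\varepsilon^2$.

### 2.3 Two standard lemmas

The first is Le Cam's method. The *observation* means everything from which $\widehat D$ is computed, including coins.

**Lemma 2.1.** *Suppose two random inputs, indexed by $h=0,1$, give observations within TV distance $\tau$. Let $Z$ be a function of the observation, and let $D_0,D_1$ and $0\le f\le|D_0-D_1|/2$ be numbers. Suppose that input $h$ is admissible and satisfies $|D-Z-D_h|\le f$ with probability at least $1-\eta$. Then the error is at least*
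$$\big(|D_0-D_1|/2-f\big)(1-\tau-2\eta).$$

**Proof.** Couple the experiments so that the observations agree with probability at least $1-\tau$. When they agree and both inputs satisfy the conditions, the two absolute errors sum to at least $|D_0-D_1|-2f$. Take expectations over this event. □

The second uses the polynomial approximation underlying approximate inclusion–exclusion (Linial and Nisan, 1990). Define
$$e_\ell=\min_{\deg P\le\ell}\ \max_{w\in\{0,\dots,d\}}\big|P(w)-\mathbf 1\{w>0\}\big|.$$
For two laws $\mu_0,\mu_1$ of a random set $J\subseteq[t]$, put
$$\delta_K=\mu_1(J\supseteq K)-\mu_0(J\supseteq K).$$

**Lemma 2.2.** *For $1\le\ell<d\le t$, there are laws $\mu_0,\mu_1$ on sets of size at most $d$ such that*
$$\mu_0(\emptyset)-\mu_1(\emptyset)=2e_\ell,\qquad \mu_h(J\supseteq K)\le(d/t)^{|K|},\qquad \delta_K=0\ \text{ for }|K|\le\ell.$$
*Moreover, $e_{d-1}=2^{-d}$.*

**Proof.** Linear programming duality gives a vector $\psi$ on $\{0,\dots,d\}$ with $\|\psi\|_1=1$ and $\sum_{w>0}\psi(w)=e_\ell$ that is orthogonal to all polynomials of degree at most $\ell$. Draw $|J|$ from $2\psi_-$ for $h=0$ and from $2\psi_+$ for $h=1$. Given its size, let $J$ be uniform.

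If $|J|=w$ and $|K|=i$, the probability that $J\supseteq K$ is $\binom wi/\binom ti$. This is a polynomial of degree $i$ in $w$ and is at most $(d/t)^i$, which gives the displayed claims. For $\ell=d-1$, the only choices are $\psi(w)=\pm(-1)^w\binom dw2^{-d}$. □

To *plant a patient with law $\mu$* is to draw $J\sim\mu$ and add the patient to $B_j$ for every $j\in J$. The patient receives a uniform identifier in the private model and a uniform hash value in the hash-cell model.

### 2.4 One shared patient in a private transcript

**Theorem 2.3.** *Give each hospital, independently, a Poisson$(s)$ number of uniform identifiers. Let $\mu_0,\mu_1$ be any two laws on subsets of $[t]$. Let $P_h$ be the law of the public coins and transcript of a private protocol after one further patient is planted with law $\mu_h$. Then, with $\kappa=e^\varepsilon+e^{-\varepsilon}-2$,*
$$4\,\mathrm{TV}(P_0,P_1)^2\le\frac7s\sum_{K\ne\emptyset}|K|^2\kappa^{|K|-1}\delta_K^2.$$

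We first set up notation and prove two lemmas. It suffices to treat each value of the public coins separately. Let $X_j$ be the multiset of Poisson identifiers at hospital $j$, so that the protocol runs on its support. We write $\mathbb E_x$ for the uniform average over $U$. All other expectations refer to the experiment with no planted patient.

A possible partial transcript $\pi$ has probability $\prod_jf_j^\pi(X_j)$. Here $f_j^\pi(X_j)$ is the probability that the coins of hospital $j$ produce its messages in $\pi$. By privacy, $f_j^\pi$ is positive and
$$e^{-\varepsilon}\le f_j^\pi(X+x)/f_j^\pi(X)\le e^\varepsilon.$$

We now give the observer extra information. Independently for each $j$, choose $\theta_j$ uniformly in $[0,\frac12]$ and reveal each point of $X_j$ with probability $\theta_j$. The *pin* $W_j$ consists of $\theta_j$ and the revealed multiset. The planted patient is never revealed. Define
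$$u_j(x)=\frac{\mathbb E[f_j^\pi(X_j+x)\mid W_j]}{\mathbb E[f_j^\pi(X_j)\mid W_j]},\qquad v_j(x,y)=\frac{\mathbb E[f_j^\pi(X_j+x+y)\mid W_j]}{\mathbb E[f_j^\pi(X_j)\mid W_j]},$$
where $\pi$ is held fixed in the expectations. Put $c_j(x,y)=v_j(x,y)-u_j(x)u_j(y)$. The product form gives two facts.

- **(F1)** Given all the pins, $u_j(x)$ and $v_j(x,y)$ are likelihood ratios of the transcript, so they are martingales as it grows. They start at 1 and change only when $j$ speaks. Also, $u_j(x)\in[e^{-\varepsilon},e^\varepsilon]$.
- **(F2)** Given any partial transcript, $W_1,\dots,W_t$ are independent.

**Lemma 2.4.** *For every $\pi$, every value of $W_j$ and every $\varphi:U\to\mathbb R$,*
$$\mathbb E_{x,y}\,\varphi(x)\varphi(y)c_j(x,y)\ge-\frac{2e^\varepsilon}s\,\mathbb E_x\varphi(x)^2.$$

**Proof.** Given $W_j$, the unrevealed points form a Poisson process of total mean $\sigma=(1-\theta_j)s\ge s/2$. Conditioning also on $\pi$ reweights this law by $f_j^\pi$. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the sum of $\varphi$ over the unrevealed points then has variance
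$$\sigma\,\mathbb E_x\varphi(x)^2u_j(x)+\sigma^2\,\mathbb E_{x,y}\varphi(x)\varphi(y)c_j(x,y).$$
This is nonnegative, and $u_j\le e^\varepsilon$. □

**Lemma 2.5.** *For every $\pi$, $j$ and $x$,*
$$\mathbb E\big[\mathbb E_y\,c_j(x,y)^2\,\big|\,\pi\big]\le\rho:=\frac{2e^\varepsilon\sinh^2\varepsilon}s.$$

**Proof.** Fix $\pi$ and drop $j$ and $\pi$ from the notation. Let $X^\theta$ be a uniform Poisson process of mean $\theta s$. Let $F_\theta(z)$ be the mean of $f$ after an independent uniform Poisson process of mean $(1-\theta)s$ is added to the multiset $z$. Conditioning on $\pi$ reweights the law of $(\theta,X^\theta)$ by $F_\theta(X^\theta)/\mathbb Ef$. Put
$$\Psi(\theta)=\mathbb E\,\frac{F_\theta(X^\theta+x)^2}{F_\theta(X^\theta)}=\mathbb Ef\cdot\mathbb E[u(x)^2\mid\pi,\theta].$$
The mean of $u(x)$ given $\pi$ and $\theta$ does not depend on $\theta$. At $\theta=0$, $u(x)$ is constant, and it always lies in an interval of length $2\sinh\varepsilon$. Hence
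$$\Psi(\tfrac12)-\Psi(0)\le\mathbb Ef\cdot\sinh^2\varepsilon.$$

Write $F,G,F_y,G_y$ for the values of $F_\theta$ at $X^\theta$, $X^\theta+x$, $X^\theta+y$ and $X^\theta+x+y$. As $\theta$ grows, $X^\theta$ gains points at rate $s$, while
$$\partial_\theta F_\theta(z)=-s\,\mathbb E_y[F_\theta(z+y)-F_\theta(z)].$$
Since $f$ takes finitely many positive values, we may differentiate under the expectation:
$$\begin{aligned}\Psi'(\theta)&=s\,\mathbb E\,\mathbb E_y\Big[\frac{G_y^2}{F_y}-\frac{G^2}F-\frac{2G}F(G_y-G)+\frac{G^2}{F^2}(F_y-F)\Big]\\&=s\,\mathbb E\,\mathbb E_y\,F_y\Big(\frac{G_y}{F_y}-\frac GF\Big)^2=s\,\mathbb E\Big[F\,\mathbb E_y\frac{c(x,y)^2}{u(y)}\Big].\end{aligned}$$
Use $u(y)\le e^\varepsilon$, average over $\theta\in[0,\frac12]$, and divide by $\mathbb Ef$. □

**Proof of Theorem 2.3.** Define the multilinear polynomial
$$Q(u)=\sum_J(\mu_1(J)-\mu_0(J))\prod_{j\in J}u_j=\sum_K\delta_K\prod_{j\in K}(u_j-1).$$
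For $I\subseteq[t]$, let $Q_I(x)$ be its mixed derivative in the variables of $I$, evaluated at $u(x)=(u_1(x),\dots,u_t(x))$. Put $c_I=\prod_{j\in I}c_j$. Only one coordinate of $u(x)$ moves at each step, so every multilinear function of $u(x)$ is a martingale.

Adding $x$ at the hospitals in $J$ multiplies the joint density of the pins and transcript by $\prod_{j\in J}u_j(x)$. The two planted experiments therefore have relative densities that differ by $L=\mathbb E_xQ_\emptyset(x)$, evaluated at the end of the protocol. Thus $4\,\mathrm{TV}^2\le\mathbb EL^2$.

*Step 1: pairs.* Let $I=\{i,j\}$, and let $\varphi$ be a function on $U$ determined by the current transcript and the pins outside $I$. We have
$$2|\varphi(x)\varphi(y)c_I(x,y)|\le\varphi(x)^2c_i(x,y)^2+\varphi(y)^2c_j(x,y)^2.$$
Each $c_j$ is symmetric, so (F2) and Lemma 2.5 give
$$\big|\mathbb E\,\mathbb E_{x,y}\,\varphi(x)\varphi(y)c_I(x,y)\big|\le\rho\,\mathbb E\,\mathbb E_x\varphi(x)^2.\tag{1}$$

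*Step 2: the potential.* Let
$$\Phi=\sum_{|I|\le2}\mathbb E_{x,y}\,Q_I(x)Q_I(y)\,c_I(x,y).$$
Initially $u=1$, $c_j=0$ and $Q(1,\dots,1)=0$, so $\Phi=0$.

Consider a step at which hospital $l$ speaks, and write $\nabla$ for increments. Condition on the pins and the earlier transcript, and let $V(x,y)$ be the mean of $\nabla u_l(x)\nabla u_l(y)$. By (F1), $\nabla c_l$ has mean $-V$. Since $Q_I$ does not involve the variables in $I$, the integrand indexed by $I$ has mean increment
$$\begin{cases}\ \ \,Q_{I\cup l}(x)Q_{I\cup l}(y)\,V\,c_I,&l\notin I,\\-Q_I(x)Q_I(y)\,V\,c_{I\setminus l},&l\in I.\end{cases}$$
For $|I|\le1$ and $l\notin I$, the terms indexed by $I$ and $I\cup l$ cancel. What remains is
$$\mathbb E\nabla\Phi=\sum_{|I|=2}\mathbb E\,\mathbb E_{x,y}\,\nabla Q_I(x)\nabla Q_I(y)\,c_I(x,y).$$
Here $\nabla Q_I=0$ if $l\in I$, and otherwise the step leaves $c_I$ unchanged. We may therefore apply (1) after the step, with $\varphi=\nabla Q_I$.

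Let $S_i=\sum_{|I|=i}\mathbb E\,\mathbb E_xQ_I(x)^2$ at the end of the protocol. Martingale increments are orthogonal, so summing over the steps gives $\mathbb E\Phi\le\rho S_2$ at the end. Lemma 2.4 and (1), applied with $\varphi=Q_I$, also give
$$\mathbb E\Phi\ge\mathbb EL^2-\frac{2e^\varepsilon}sS_1-\rho S_2.$$
Therefore
$$\mathbb EL^2\le\frac{2e^\varepsilon}s\big(S_1+2\sinh^2\varepsilon\cdot S_2\big).\tag{2}$$

*Step 3: the derivatives.* The square of a multilinear function $G$ is convex in each coordinate. On the box $[e^{-\varepsilon},e^\varepsilon]^t$, it is therefore at most the multilinear function $\widetilde G$ that agrees with $G^2$ at the vertices. Since $\widetilde G(u(x))$ is a martingale,
$$\mathbb EG(u(x))^2\le\widetilde G(1,\dots,1)=\mathbb EG(\xi)^2.$$
Here the $\xi_j\in\{e^{-\varepsilon},e^\varepsilon\}$ are independent, with mean 1 and variance $\kappa$. Applying this to the derivatives of $Q$ gives
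$$S_1\le\sum_{|K|\ge1}|K|\kappa^{|K|-1}\delta_K^2,\qquad S_2\le\sum_{|K|\ge2}\binom{|K|}2\kappa^{|K|-2}\delta_K^2.$$
Substitute these in (2), and use $\sinh^2\varepsilon=\kappa\cosh^2(\varepsilon/2)$ and $2e\cosh^2(1/2)<7$. □

### 2.5 One shared patient in hashed tables

Let $\Sigma(x)$ be the set of hospitals at which the hash value $x$ lies in a small cell. Then $\int_0^1|\Sigma(x)|\,dx\le qt$. A patient with hash value $x$ who matches at the hospitals in $J$ is *exposed* if $J\cap\Sigma(x)\ne\emptyset$.

**Lemma 2.6.** *Let $\mu_0,\mu_1$ be as in Lemma 2.2, and let $\lambda\ge1$ and $\beta>0$. Give each hospital an independent Poisson$(s)$ number of its own patients, where $s=\beta n/t$. Plant one patient with law $\mu_h$ and delete all exposed patients. The two resulting laws of the tables are within TV distance $C\sqrt{(q+\lambda^{-\ell})/n}$, where $C$ depends only on $d$ and $\beta$.*

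**Proof.** Without the planted patient, the cells $T$ that are not small have independent Poisson counts $Y_T$. Their means are $m_T=s\cdot\mathrm{length}(T)\ge\beta\lambda/t$. Adding a patient to $T$ multiplies the density by $Y_T/m_T=1+g_T$, where $g_T$ has mean zero and variance $1/m_T$.

Let $T_j(x)$ be the cell of $x$ at hospital $j$. The two relative densities differ by
$$L=\sum_{K\ne\emptyset}\int_0^1\delta_K(x)\prod_{j\in K}g_{T_j(x)}\,dx,\qquad\delta_K(x)=(\mu_1-\mu_0)\{J\supseteq K,\ J\cap\Sigma(x)=\emptyset\}.$$
The coefficient $\delta_K(x)$ vanishes if $K$ meets $\Sigma(x)$, so small cells do not contribute. Different $K$ give orthogonal terms, and
$$\begin{aligned}\mathbb EL^2&=\sum_{K\ne\emptyset}\iint\delta_K(x)\delta_K(y)\prod_{j\in K}\frac{\mathbf 1\{T_j(x)=T_j(y)\}}{m_{T_j(x)}}\,dx\,dy\\&\le\frac1s\sum_{K\ne\emptyset}\Big(\frac t{\beta\lambda}\Big)^{|K|-1}\int_0^1\delta_K(x)^2\,dx.\end{aligned}$$
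For the inequality, use $2|\delta_K(x)\delta_K(y)|\le\delta_K(x)^2+\delta_K(y)^2$ and symmetry. Then integrate one factor of the product over $y$, and bound each remaining factor by $t/(\beta\lambda)$.

We always have $|\delta_K(x)|\le(d/t)^{|K|}$, and $\delta_K(x)=0$ for $|K|>d$. Suppose that $|K|\le\ell$ and $K\cap\Sigma(x)=\emptyset$. Since $\delta_K=0$,
$$|\delta_K(x)|=\big|(\mu_1-\mu_0)\{J\supseteq K,\ J\cap\Sigma(x)\ne\emptyset\}\big|\le|\Sigma(x)|\,(d/t)^{|K|+1}.$$
Multiplying the two bounds gives $\int\delta_K(x)^2dx\le dq\,(d/t)^{2|K|}$ for $|K|\le\ell$. There are at most $t^i$ sets of size $i$, so
$$\mathbb EL^2\le\frac1{\beta n}\Big(dq\sum_{i=1}^{\ell}\frac{d^{2i}}{(\beta\lambda)^{i-1}}+\sum_{i=\ell+1}^d\frac{d^{2i}}{(\beta\lambda)^{i-1}}\Big).$$
The lemma follows from $4\,\mathrm{TV}^2\le\mathbb EL^2$. □

## 3 Algorithms

### 3.1 Algorithm 1: random groups from the rosters

Each hospital independently splits its roster, uniformly at random, into $\lfloor|A_j|/k\rfloor$ groups of size $k$ or $k+1$. It publishes the groups once and answers each query with its table. This form of release resembles anatomy (Xiao and Tao, 2006), and the per-patient estimate below resembles those used in learning from label proportions (Busa-Fekete *et al.*, 2023).

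Let $z_j(x)=\mathbf 1\{x\in B_j\}$. Let $Y_j(x)$ be the count in the group of $x$, and let $p_j$ be the probability that two given patients share a group. Write $H(x)=\{j:x\in A_j\}$. The central party obtains $|B_j|$ by summing the table, and computes
$$\hat z_j(x)=\frac{Y_j(x)-p_j|B_j|}{1-p_j},$$
$$\widehat D=\sum_j|B_j|+\sum_x\Big(1-\prod_{j\in H(x)}(1-\hat z_j(x))-\sum_{j\in H(x)}\hat z_j(x)\Big).$$

**Lemma 3.1.** *On every admissible input, $\widehat D$ is unbiased and*
$$\operatorname{Var}\widehat D\le3kr\,dD+N\sum_{i=2}^d\binom di(3kr)^i.\tag{3}$$

**Proof.** First consider one hospital, with roster size $a$, and write $x\sim y$ when two patients share a group. Then $p\le k/(a-1)$ and
$$\xi(x):=\hat z(x)-z(x)=\sum_{y\in B\setminus\{x\}}\frac{\mathbf 1\{x\sim y\}-p}{1-p}.$$
Thus $\xi$ has mean zero. We claim that its covariance matrix has operator norm at most $3kr$.

Let $\Gamma$ be the covariance matrix of the indicators $\mathbf 1\{x\sim y\}$, indexed by unordered pairs. It is invariant under permutations of the roster, so it acts as a scalar on each of the three eigenspaces of the Johnson scheme on pairs.

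- On the constants, the eigenvalue is zero, because the number of pairs within groups is fixed.
- The second space consists of functions $\varphi(x)+\varphi(y)$ with $\sum\varphi=0$. Such a function has squared norm $(a-2)\|\varphi\|^2$. Its sum over pairs within groups equals the sum of $\varphi$ over the patients in groups of size $k+1$. These patients form a uniform subset of fixed size, so the variance is at most $\|\varphi\|^2$. The eigenvalue is at most $1/(a-2)$.
- The third space has dimension $a(a-3)/2$. Since $\operatorname{tr}\Gamma\le p\binom a2$, its eigenvalue is at most $k/(a-3)$.

For any $\varphi$, it follows that
$$\operatorname{Var}\sum_x\varphi(x)\xi(x)\le\frac k{(a-3)(1-p)^2}\sum_{\{x,y\}}\big(\varphi(x)z(y)+\varphi(y)z(x)\big)^2\le\frac{2k|B|\,\|\varphi\|^2}{(a-3)(1-p)^2}.$$
This proves the claim, because $|B|\le ra$, $a\ge40$ and $p\le2/39$.

Replacing $\hat z$ by $z$ in the estimator gives $D$. Expanding around $z$ gives
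$$\widehat D-D=\sum_{I\ne\emptyset}\ \sum_{x:\,I\subseteq H(x)}\varphi_I(x)\prod_{j\in I}\xi_j(x),$$
with deterministic coefficients $|\varphi_I(x)|\le1$. For $I=\{j\}$, the coefficient is $\prod_{i\in H(x)\setminus j}(1-z_i(x))-1$, which vanishes unless $x$ matches somewhere.

Hospitals are independent, so the terms for different $I$ are uncorrelated and have mean zero. The covariance matrix of $(\prod_{j\in I}\xi_j(x))_x$ is a principal submatrix of the Kronecker product of the hospitals' covariance matrices. Its norm is at most $(3kr)^{|I|}$. Summing $(3kr)^{|I|}\|\varphi_I\|^2$ over $I$ gives (3). □

### 3.2 Algorithm 2: moments from hashed counts

Without rosters, we estimate the moments $\sum_xw(x)^i$. We use roots of unity, as in Ganguly (2004), together with hashing into buckets, as in Coppersmith and Kumar (2004).

**Lemma 3.2.** *Let $1\le\lambda\le n/d!$. There are a hash-cell protocol with $q=0$ and a one-round private protocol, each of which estimates $\sum_xw(x)^i$ with mean squared error $\lesssim n\lambda^{i-1}$, simultaneously for $i=1,\dots,d$.*

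**Proof.** Let $M=\lfloor n/(d!\,\lambda)\rfloor$, so that $M\asymp n/\lambda$. Hash each patient $x$ to a uniform cell $(b(x),z(x))\in[M]\times\mathbb Z_{d!}$. In the hash-cell model, every cell has length at least $\lambda/n=k/a$, and hospitals report exact counts. In the private model, each hospital adds to each count an independent integer whose probability at $m$ is proportional to $e^{-\varepsilon|m|}$. This is private because one identifier changes one count by one.

Let $T_{b,z}$ be the total reported for cell $(b,z)$. For $i=1$, the sum of all the totals is unbiased and has variance $\lesssim M\lambda\lesssim n$. For $i\ge2$, let $\zeta$ be a primitive $i$th root of unity, and put
$$Y_b=\sum_z\zeta^zT_{b,z}=\sum_{x:\,b(x)=b}\zeta^{z(x)}w(x)+\eta_b,$$
where $\eta_b$ collects the noise, if any.

Condition on the map $b(\cdot)$. The summands on the right are independent, and the law of each is invariant under multiplication by $\zeta$. Their moments of orders $1,\dots,i-1$ therefore vanish. Hence $\sum_b(Y_b^i-\mathbb E\eta_b^i)$ is conditionally unbiased for $\sum_xw(x)^i$.

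The $Y_b$ are conditionally independent. If bucket $b$ holds $n_b$ matching patients, the Marcinkiewicz–Zygmund inequality bounds the conditional mean of $|Y_b|^{2i}$ by a constant times $(n_b+\lambda)^i$. Since $n_b$ is binomial with mean $\lesssim\lambda$ and $\lambda\ge1$, we have $\mathbb En_b^i\lesssim\lambda^i$. The real part of the estimator therefore has mean squared error $\lesssim M\lambda^i\lesssim n\lambda^{i-1}$. □

## 4 Results

### 4.1 Disclosed rosters

**Theorem 4.1.** *For $k,d\ge2$, $0<r\le1$ and all $N\ge N_0(k,r,d)$,*
$$R_{\rm ros}\asymp\sqrt N\,\big(kr+(kr)^{d/2}\big).$$
*Algorithm 1 attains the upper bound for every $N$.*

**Proof.** The upper bound follows from (3) and $D\le rdN$.

For the lower bound, fix $2\le\ell\le d$ and take the largest $t$ with $N'=\binom t\ell\le N$. For large $N$, we have $N'\ge N/2$. Create one patient for each $\ell$-subset $x\subseteq[t]$, and place that patient on the rosters of the hospitals in $x$. Each roster has size $a=\binom{t-1}{\ell-1}\ge t-1$, which exceeds $10k^2$ for large $N$. Let the $z_j(x)$ be independent Bernoulli$(p)$ bits, with $p=r/2$. The partitions are independent of these bits, and we condition on them.

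*Step 1: $R_{\rm ros}\gtrsim r\sqrt N$.* Take $\ell=2$. The total $Z=\sum_j|B_j|$ is determined by the tables, and
$$D=(1-p)Z+N'p^2-V,\qquad V=\sum_x\prod_{j\in x}(z_j(x)-p).$$
We have $\mathbb EV^2=N'p^2(1-p)^2$. Conditioning on the tables replaces each factor by its group average, which divides its variance by at least $k$. Different patients have different sets of hospitals, so the terms stay orthogonal. Every estimator thus has mean squared error at least $(1-k^{-2})\mathbb EV^2\gtrsim Nr^2$.

By Hoeffding's inequality, the input is inadmissible with probability at most $te^{-r^2a/2}=o(N^{-2})$. We may clip estimates to $[0,N]$, so that event contributes $o(1)$.

*Step 2: planting.* Now take $\ell=2$ if $kr\le1$, and $\ell=d$ otherwise. We must show that $R_{\rm ros}\gtrsim\sqrt{N(kr)^\ell}$. Let $\Delta=\lfloor c\sqrt{N(kr)^\ell}\rfloor$ for a small $c=c(d)$. In experiment $h$, choose $\Delta$ distinct patients uniformly and overwrite the $\ell$ bits of each with an independent uniform string of parity $h$.

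Pass from one experiment to the other by changing one planted patient at a time. Reveal the set $S$ of the other planted patients and their bits, and remove them from the counts. The remaining planted patient $x$ is uniform outside $S$.

Suppose that its group at hospital $j$ now has size $g_j(x)$ and count $Y_j(x)$. Relative to independent Bernoulli bits, setting $z_j(x)=1$ multiplies the density by $Y_j/(g_jp)$. Setting it to 0 multiplies the density by $(g_j-Y_j)/(g_j(1-p))$. The relative densities for the two parities thus differ by
$$L=\pm\frac{2^{1-\ell}}{N'-|S|}\sum_{x\notin S}\ \prod_{j\in x}\frac{Y_j(x)-g_j(x)p}{g_j(x)\,p(1-p)}.$$
The factors in each product are independent, with mean zero and variance at most $4/(r\,g_j(x))$. The products are orthogonal, as in Step 1. Averaging over $S$ and $x$ gives
$$\mathbb EL^2\lesssim\frac1{Nr^\ell}\,\mathbb E\prod_{j\in x}\frac1{g_j(x)}.$$

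Given $x$, select $k-1$ other members of each of its original groups. One of them lies in $S$ with probability at most $\ell k\Delta/(N'-1)$, which tends to zero as $N$ grows. Since $g_j(x)\ge1$ always, the last expectation is at most $2k^{-\ell}$ for large $N$. Summing over the $\Delta$ changes, the two experiments have TV distance $\lesssim\Delta/\sqrt{N(kr)^\ell}\le c$. Choose $c$ so that this distance is at most $1/4$.

*Step 3: separation.* We have $D-Z=-\sum_x(w(x)-1)_+$. A planted patient has $\mathbb Ew=\ell/2$ under both parities. The probability that $w=0$ is $2^{1-\ell}$ for even parity and zero for odd parity. The two means of $D-Z$ therefore differ by $2^{1-\ell}\Delta$.

Given the planted set, the terms are independent and their total mean is fixed. An unplanted patient has $w\ge2$ with probability $\lesssim r^2$. Hence, for large $N$,
$$\operatorname{Var}(D-Z)\lesssim Nr^2+\Delta\lesssim Nr^2.$$
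The number of planted patients on a roster is hypergeometric with mean $o(a)$. Hoeffding's inequality and a union bound again show that the input is admissible with probability $1-o(1)$.

Chebyshev's inequality and Lemma 2.1, with $f\asymp r\sqrt N$, now give $R_{\rm ros}\gtrsim\Delta$ whenever $(kr)^{\ell/2}\ge Cr$, for a suitable $C=C(d)$. In the remaining case, Step 1 already gives the required bound. □

### 4.2 Hash cells and differential privacy

**Theorem 4.2.** *For each $d\ge2$ there is a constant $C_d$ such that, in the models of Section 2.2.2, whenever $n,\lambda\ge C_d$ and $0\le q\le1/C_d$,*
$$R_{\rm hash}\asymp\min\Big\{n,\ \sqrt{n/q},\ \sqrt n\,(nk/a)^{(d-1)/2}\Big\},$$
$$R_{\rm dp}\asymp\min\Big\{n,\ \sqrt n\,\big(\sqrt t/\varepsilon\big)^{d-1}\Big\}.$$
*Here $n/0=\infty$. Both upper bounds are attained in one round.*

**Proof.** *Upper bounds.* The output 0 has error at most $n$, and $n\lesssim\sqrt{n\lambda^{d-1}}$ if $\lambda>n/d!$. Otherwise, use the identity
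$$\mathbf 1\{w>0\}=1-\prod_{i=1}^d(1-w/i),\qquad w=0,\dots,d.$$
It expresses $D$ as a fixed linear combination of the moments in Lemma 3.2, giving error $\lesssim\sqrt{n\lambda^{d-1}}$.

If $q>0$, we can instead keep $(q,1]$ as one cell and cut $[0,q]$ into many equal cells. Count those that are occupied at some hospital and divide by $q$. As these cells shrink, the worst-case mean squared error tends to at most $n/q$.

*Lower bounds.* Fix $1\le\ell<d$, $0<\beta<1/3$ and $0<\Delta\le(1-3\beta)n$. Take $\mu_0,\mu_1$ from Lemma 2.2, and let $\bar\mu=(\mu_0+\mu_1)/2$. Input $h$ has three independent parts:

1. a Poisson$(s)$ number of patients at each single hospital, where $s=\beta n/t$;
2. a Poisson$(\beta n)$ number of patients planted with law $\bar\mu$;
3. a Poisson$(\Delta)$ number of patients planted with law $\mu_h$.

Set $q=0$ in the private model. We claim that in both models the TV distance between the observations satisfies
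$$\tau\le C(d,\beta)\,\Delta\sqrt{(q+\lambda^{-\ell})/n}.\tag{4}$$

In the private model, condition on the size of part 3 and change its patients from $\mu_0$ to $\mu_1$ one at a time. At each change, fix part 2 and the other patients of part 3. A private protocol stays private when each hospital adds a fixed set to its input, so Theorem 2.3 applies. Since $\kappa\le2\varepsilon^2$, the squared distance for one change is at most
$$\frac{7t}{\beta n}\sum_{i=\ell+1}^di^2\,t^i\,(2\varepsilon^2)^{i-1}(d/t)^{2i}\lesssim\frac1{\beta n\lambda^\ell}.$$
The expected number of changes is $\Delta$, which gives (4).

In the hash-cell model, the pairs $(x,J)$ form a Poisson process, so the exposed and unexposed patients are independent. The observation can be generated from the exposed patients and the tables of the unexposed patients. It suffices to bound these two distances separately.

For the unexposed patients, use the same sequence of changes and Lemma 2.6. The patients held fixed only shift the tables by a known amount.

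For the exposed patients, the two intensities $\nu_0,\nu_1$ satisfy $|\nu_1-\nu_0|\le2\Delta\bar\mu$ and $\nu_0\ge\beta n\bar\mu$. A patient with law $\bar\mu$ is exposed with probability at most $dq$. The relative entropy between the two exposed Poisson processes is therefore
$$\int\Big(\nu_1\log\frac{\nu_1}{\nu_0}-\nu_1+\nu_0\Big)\le\int\frac{(\nu_1-\nu_0)^2}{\nu_0}\le\frac{4dq\Delta^2}{\beta n}.$$
Pinsker's inequality completes the proof of (4).

The number of patients with $J\ne\emptyset$ is Poisson with mean $D_h\le(1-\beta)n$, and $D_1-D_0=2e_\ell\Delta$. In the hash-cell model, we give the patients distinct identifiers. In the private model, their identifiers are distinct except with probability at most $n^2/(2|U|)\le1/(2n)$. For $0<f\le\min\{\beta n,e_\ell\Delta\}$, Chebyshev's inequality and Lemma 2.1 show that the error is at least
$$(e_\ell\Delta-f)\Big(1-\tau-\frac{2n}{f^2}-\frac1n\Big).\tag{5}$$

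Choose $\ell=d-1$, $\beta=1/4$, $f=10\sqrt n$ and
$$\Delta=c\min\big\{n,\sqrt{n/q},\sqrt{n\lambda^{d-1}}\big\}.$$
By (4), we have $\tau\le1/2$ for a small enough $c=c(d)\le1/4$. If $C_d$ is large enough, then $f\le\min\{\beta n,2^{-d}\Delta/2\}$. Expression (5) is then $\gtrsim\Delta$. □

### 4.3 The exact error in large networks

When $\lambda$ is too large for the error to be $o(n)$, the same argument identifies the leading constant.

**Theorem 4.3.** *Fix $d\ge2$ and $0<\gamma<1$, with $1/\gamma$ not an integer. Let $n\to\infty$ with $\lambda=n^{\gamma+o(1)}$. Then both $R_{\rm dp}/n$ and, for $q=0$, $R_{\rm hash}/n$ converge to $e_{\lceil1/\gamma\rceil}$.*

**Proof.** Put $\ell=\lceil1/\gamma\rceil$, so that $\lambda^{\ell-1}=o(n)$ and $n=o(\lambda^\ell)$. If $\ell\ge d$, then $e_\ell=0$, and Theorem 4.2 gives error $o(n)$.

Otherwise, let $P$ attain $e_\ell$. The quantity
$$nP(0)+\sum_{x:\,w(x)>0}\big(P(w(x))-P(0)\big)=(n-D)P(0)+\sum_{x:\,w(x)>0}P(w(x))$$
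is within $e_\ell n$ of $D$. Lemma 3.2 estimates it with error $\lesssim\sqrt{n\lambda^{\ell-1}}=o(n)$.

For the lower bound, fix $\beta$ and take $\Delta=(1-3\beta)n$ and $f=n^{2/3}$. By (4), $\tau\to0$. By (5), the error is at least $((1-3\beta)e_\ell-o(1))n$. Let $\beta\to0$. □

For example, take $d=3$, fixed $\varepsilon\le1$ and $t=n^{\gamma+o(1)}$ hospitals. The optimal private error is $o(n)$ for $\gamma<1/2$ and $(1/8+o(1))n$ for $1/2<\gamma<1$.

## 5 Discussion

Bound (3) is useful at realistic sizes. Take $N=10^7$, $d=2$, $k=10$, $r=0.1$ and a query with $D=10^6$. Algorithm 1 has standard error below 9,800 patients, or 1%, and every group is 10-anonymous. HLL needs about $10^4$ buckets for that accuracy. At a hospital with $10^6$ patients and this prevalence, about 7,070 of those buckets are not 10-anonymous (Tao *et al.*, 2021, Table 2).

Algorithm 1 has its own costs. It sends one count for every $k$ patients, and the central party learns who is on each roster. Like HLL, it reveals that some patients do not match, and *k*-anonymity gives no protection against inference from side information.

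If the groups must instead be fixed in hash space, Theorem 4.2 describes the tradeoff between exposure and accuracy. Allowing small cells improves the error by at most a constant factor until $q$ reaches the order of $\max\{1/n,\lambda^{-(d-1)}\}$. Beyond that point, sending a sample of hashed identifiers is already optimal in order. No other design of cells or decoder gives a better intermediate tradeoff.

The results have several limits. The estimators rely on the overlap bound $d$, and the hidden constants grow quickly with it. The lower bound in Theorem 4.1 is a worst case over networks, so a particular network may allow smaller error. Groups that depend on the query are outside our models. The interactive lower bound is proved for pure differential privacy only.

## 6 Conclusion

For fixed patient overlap, we have determined the order of the optimal error of a federated count in three privacy models, in the ranges of Table 1. With disclosed rosters, every patient can be placed in a group of at least $k$, with an error bound that does not depend on the number of hospitals. With fixed anonymous hash cells or pure differential privacy, error $o(n)$ is possible exactly when $\lambda^{d-1}=o(n)$. In the private model, this means $t=o(\varepsilon^2n^{1/(d-1)})$ hospitals, however many rounds they use.

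## References

Busa-Fekete,R. *et al.* (2023) Easy learning from label proportions. In: *NeurIPS*.

Chen,L. *et al.* (2021) On distributed differential privacy and counting distinct elements. In: *ITCS*. arXiv:2009.09604.

Coppersmith,D. and Kumar,R. (2004) An improved data stream algorithm for frequency moments. In: *SODA*.

Desfontaines,D. *et al.* (2019) Cardinality estimators do not preserve privacy. *Proc. Priv. Enh. Technol.*, **2019**, 26–46.

Dickens,C. *et al.* (2022) Order-invariant cardinality estimators are differentially private. In: *NeurIPS*. arXiv:2203.15400.

Flajolet,P. *et al.* (2007) HyperLogLog: the analysis of a near-optimal cardinality estimation algorithm. In: *Analysis of Algorithms*.

Ganguly,S. (2004) Estimating frequency moments of data streams using random linear combinations. In: *APPROX-RANDOM*.

Ghazi,B. *et al.* (2022) Multiparty reach and frequency histogram: private, secure, and practical. *Proc. Priv. Enh. Technol.*, **2022**(1), 373–395.

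Hadar,U. *et al.* (2019) Communication complexity of estimating correlations. In: *STOC*.

Haitner,I. *et al.* (2022) On the complexity of two-party differential privacy. In: *STOC*. arXiv:2108.07664.

Hehir,J. *et al.* (2023) Sketch-Flip-Merge: mergeable sketches for private distinct counting. In: *ICML*. arXiv:2302.02056.

Kairouz,P. *et al.* (2015) Secure multi-party differential privacy. In: *NeurIPS*.

Last,G. and Penrose,M. (2017) *Lectures on the Poisson Process*. Cambridge University Press.

Linial,N. and Nisan,N. (1990) Approximate inclusion–exclusion. *Combinatorica*, **10**, 349–365.

McGregor,A. *et al.* (2010) The limits of two-party differential privacy. In: *FOCS*.

Montanari,A. (2008) Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

Pagh,R. and Stausholm,N.M. (2021) Efficient differentially private $F_0$ linear sketching. In: *ICDT*. arXiv:2001.11932.

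Raghavendra,P. and Tan,N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *SODA*.

Sweeney,L. (2002) k-Anonymity: a model for protecting privacy. *Int. J. Uncertain. Fuzziness Knowl. Based Syst.*, **10**, 557–570.

Tao,Z., Weber,G.M. and Yu,Y.W. (2021) Expected 10-anonymity of HyperLogLog sketches for federated queries of clinical data repositories. *Bioinformatics*, **37**, i151–i160.

Weber,G.M. (2013) Federated queries of clinical data repositories: the sum of the parts does not equal the whole. *J. Am. Med. Inform. Assoc.*, **20**, e155–e161.

Wu,Y. and Yang,P. (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Stat.*, **47**, 857–883.

Xiao,X. and Tao,Y. (2006) Anatomy: simple and effective privacy preservation. In: *VLDB*.

Yu,Y.W. and Weber,G.M. (2020) Balancing accuracy and privacy in federated queries of clinical data repositories: algorithm development and validation. *J. Med. Internet Res.*, **22**, e18735.
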